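\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CR}{C_{\mathcal{R}}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Inst}{\mathit{Inst}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Can}{\mathit{Can}}
\newcommand{\red}{\mathit{red}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Msg}{\mathit{Msg}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}

\begin{document}

\mainmatter

\title{Variant-Based First-Order Satisfiability in Initial Algebras with Non-Associative Constructors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variant-Based First-Order Satisfiability in Initial Algebras}
\institute{}

\maketitle

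\begin{abstract}
Variant satisfiability decides quantifier-free formulas in initial algebras of order-sorted theories that have the \emph{finite variant property} (FVP) modulo axioms with finitary unification. Guti\'errez and Meseguer extended it to user-defined predicates, assuming that (i) the data constructors are OS-\emph{compact}, and (ii) each predicate comes with \emph{negative patterns} describing where it fails. We prove that, when the only axioms on constructors are commutativity and identity, both assumptions can be dropped and the \emph{entire first-order theory} of the initial algebra is decidable. Rules on constructors may be non-left-linear and of any depth. The result follows from a reduction to a base of sorts with arbitrary axioms, valid under a separation condition on the rules for recursive data. Under that condition we also get first-order decidability over Presburger arithmetic. Finally, we decide quantifier-free formulas, without negative patterns, for FVP predicates on non-nested finite sets whose elements have a decidable first-order theory.
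\end{abstract}

\section{Introduction}

A verification tool can automate reasoning about a user-defined data type only as far as it has a decision procedure for that type. Since users keep defining new types, procedures that take the specification as part of their input are especially useful. Variant satisfiability \cite{var-sat} is such a \emph{theory-generic} procedure. It decides quantifier-free (QF) formulas in the initial algebra of an order-sorted equational theory, and it is now one of the simplification methods used in inductive theorem proving \cite{nuitp}.

The procedure rests on two properties. The \emph{finite variant property} (FVP) \cite{comon-delaune} says that finitely many patterns describe the normal forms of all instances of a given term. OS-\emph{compactness} of the constructors says, roughly, that finitely many disequalities over infinite sorts can be satisfied together unless one of them is trivially false. Predicates tend to destroy compactness: for natural numbers, $x>y\neq\true$, $y>x\neq\true$ and $x\neq y$ cannot all hold. Guti\'errez and Meseguer \cite[Theorem 3]{gm} proved that QF satisfiability is still decidable if the remaining constructors are OS-compact and each new predicate is equipped with finitely many \emph{negative constrained patterns} that describe exactly where it fails.

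Three restrictions remain in that theorem. The user must find the negative patterns and prove them exhaustive. If the data constructors obey rewrite rules, the user must also prove compactness, which may be false. And formulas cannot contain quantifiers. The obstacle to lifting these restrictions is that the elements of the initial algebra are the terms that contain no redex \emph{at any depth}. With a rule such as $\dec(\enc(x,y),y)\to x$, these terms do not form a regular tree language, so quantifier elimination for term algebras with regular constraints \cite{comon-delor} does not apply.

This paper lifts all three restrictions for non-associative constructors. For FVP theories modulo axioms that have a finitary unification algorithm and satisfy the usual sort conditions, we prove the following.
\begin{enumerate}
\item If the only axioms on constructors are commutativity and identity, the \emph{full first-order theory} of the initial algebra is decidable, by a single algorithm that takes the specification as input (Corollary~\ref{cor-free}). Neither compactness nor negative patterns are needed.
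\item More generally, such constructors may be placed above a \emph{base} of sorts with arbitrary axioms. Suppose that the rules for recursive data relate different base values only by equality. Then every sentence reduces to a sentence about the base, without increasing quantifier alternation (Theorem~\ref{main}). This gives first-order decidability over Presburger arithmetic (Corollary~\ref{cor-arith}). It also allows the theories of \cite{gm} to serve as bases for QF satisfiability, if they can express their own sorts and the new constructor rules match base values only by variables (Corollary~\ref{cor-qf}).
\item For non-nested finite sets over elements with a decidable first-order theory, QF satisfiability with arbitrary FVP predicates is decidable without negative patterns (Theorem~\ref{sets}). This includes the running example of \cite{gm}.
\end{enumerate}
None of these statements survives the removal of its main restriction. The first fails with one associative-commutative (AC) constructor \cite{marcinkowski}. The second fails, even for QF formulas, without the condition on the rules, and the third fails for quantified formulas (Proposition~\ref{limits}).

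The main proof has two ingredients: (i) variants define every operation by an existential formula over the irreducible terms; and (ii) a sufficiently high subterm of an irreducible term can be \emph{stretched} until it differs from any given terms, without creating a redex. By (ii), each quantifier needs to range only over a finite, computable set of terms.

Section~\ref{prelims} fixes notation. Section~\ref{trees} studies terms that avoid a finite set of patterns. Section~\ref{procedure} gives the procedure, its correctness and its consequences, and Section~\ref{related} discusses related work.

\section{Order-Sorted Rewriting and Variants}\label{prelims}

We follow the notation of \cite{gm,var-sat}. The signature $\Sigma$ is finite and order-sorted, with non-empty sorts. Its \emph{kinds} are the connected components of the poset of sorts. After renaming, each operator has fixed argument kinds and a fixed result kind, although it may have several sort declarations. A predicate is an operator $p$ with result sort $\Pred$, and it holds of $\bar t$ if $p(\bar t)=\true$. We write $t|_p$ for the subterm at position $p$ and $t[u]_p$ for its replacement by $u$. Constants and variables have height $0$. A formula is $\exists_n$ if it has a prenex form with at most $n$ alternating blocks of quantifiers, the first one existential (and possibly empty).

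A \emph{decomposition} $\cR=(\Sigma,B,R)$ of a finite equational theory $(\Sigma,E)$ splits $E$ into regular axioms $B$ and rules $R$. The rules introduce no variables and are sort-decreasing, terminating, confluent and strictly coherent modulo $B$. A term is \emph{reducible} if some subterm is $B$-equal to an instance of a left-hand side. By coherence, this depends only on the $B$-class of the term. The $B$-classes of irreducible ground terms form the \emph{canonical term algebra} $\CR\cong T_{\Sigma/E}$. A class has sort $s$ if one of its members does.

A \emph{constructor decomposition} $\cR_\Omega=(\Omega,B_\Omega,R_\Omega)\subseteq\cR$ has the same sorts as $\cR$, and contains each of its operators with all their declarations. Every irreducible ground term must be an $\Omega$-term. On $\Omega$-terms, equality modulo axioms and reducibility must be the same in $\cR_\Omega$ as in $\cR$. The choice $\cR_\Omega=\cR$ is always possible.

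A \emph{variant} of $t$ is a pair $(u,\theta)$, where $\theta$ is an irreducible substitution and $u$ is a normal form of $t\theta$. The decomposition has the FVP if every term has finitely many variants of which all its variants are instances modulo $B$. \emph{Throughout, an FVP decomposition is assumed to come with a finitary $B$-unification algorithm and a constructor decomposition.} Such finite sets of variants are then computable \cite{folding}. We use them only through the next lemma.

\begin{lemma}\label{variants}
Let $\cR$ be an FVP decomposition. For each declaration $f:s_1\ldots s_n\to s$ one can compute a finite set $\Var(f)$ of tuples $(u_1,\ldots,u_n,u_0)$ of $\Omega$-terms, with $f(u_1,\ldots,u_n)=_E u_0$, such that the following holds. If $a_i\in\CR$ has sort $s_i$ for $1\le i\le n$, and $f(a_1,\ldots,a_n)=a_0$ in $\CR$, then $(a_1,\ldots,a_n,a_0)$ is an instance modulo $B$ of a member of $\Var(f)$.
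\end{lemma}

\begin{proof}
Take the tuples $(x_1\theta,\ldots,x_n\theta,u)$, for $(u,\theta)$ in a finite complete set of variants of $f(x_1,\ldots,x_n)$. Tuples containing a non-constructor have no irreducible ground instance and can be discarded. \qed
\end{proof}

\begin{example}\label{ex-msg}
(Messages). Take sorts $\Nat$, $\Msg$ and $\Pred$. Numbers are built from $0$, $1$ and an AC operator $+$ with identity $0$. Messages are built from $\mathit{num}:\Nat\to\Msg$ and binary operators $\enc$, $\dec$ and $\mathit{key}$, the last one commutative. The rules are
\[
\begin{array}{c}
\dec(\enc(x,y),y)\to x,\qquad m+n+1>m\to\true,\qquad \mathit{opens}(y,\enc(x,y))\to\true,\\[2pt]
\mathit{newer}(\enc(\mathit{num}(m+n+1),y),\,\enc(\mathit{num}(m),y))\to\true .
\end{array}
\]
An operator applied to irreducible arguments reaches normal form in at most one step, so the theory is FVP \cite{comon-delaune,folding}. Every operator is a constructor, including $\dec$. Because of $>$, the theory is not OS-compact.
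\end{example}

\section{Normal Trees and Their First-Order Theory}\label{trees}

This section contains the combinatorial part of the proof. It is unsorted, and depends on the following data.
\begin{itemize}
\item A finite ranked alphabet $F$, in which some binary symbols are commutative, and a possibly empty set $A$ of further constants, called \emph{atoms}. A \emph{term} is a ground term over $F\cup A$. We write $\approx$ for equality modulo commutativity, and call the class $[t]$ a \emph{tree}.
\item An $\approx$-invariant \emph{colouring} of terms with finitely many colours. A finite table gives the colour of $f(t_1,\ldots,t_n)$ from $f$ and the colours of the $t_i$. The colour of an atom is shared by countably infinitely many atoms and by no other term.
\item A finite set $L$ of \emph{patterns}, built from $F$ and variables and not necessarily linear. Each variable ranges over the terms with colours in a given set.
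\end{itemize}
A term or tree is \emph{normal} if none of its subterms is equivalent to an instance of a pattern. We assume that atoms are normal. Algorithms represent an atom by its colour and an index. Fix $w\ge1$ greater than the height of every pattern. Let $\nu_d$ be a computable bound on the number of positions of length at most $d$ in a term.

A tree determines its root symbol, its height, and its children up to a commutative swap. For a tuple $\bar a$ of trees, $\Sub_d(\bar a)$ is the set of trees occurring at depth at most $d$ in a component of $\bar a$.

\begin{definition}
A \emph{$d$-projection} $\rho:\bar a'\to\bar a$ is a colour-preserving map from $\Sub_d(\bar a')$ to trees such that $\rho(a'_i)=a_i$ for all $i$, and
\[
\rho(f(c_1,\ldots,c_n))=f(\rho(c_1),\ldots,\rho(c_n))
\]
whenever $f\in F$ and $f(c_1,\ldots,c_n)\in\Sub_{d-1}(\bar a')$. A \emph{$d$-isomorphism} is an injective $d$-projection.
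\end{definition}

By induction on $j\le d$, a $d$-projection maps $\Sub_j(\bar a')$ onto $\Sub_j(\bar a)$. Hence it restricts to a $j$-projection, and the inverse of a $d$-isomorphism is a $d$-isomorphism.

\begin{lemma}\label{proj}
(a) If there is a $w$-projection $a'\to a$ and $a'$ is an instance of a pattern, then so is $a$.

(b) Let $e>w$, and let $\rho:\bar a'\to\bar a$ be an $e$-projection. Put $a=f(a_{i_1},\ldots,a_{i_n})$ and $a'=f(a'_{i_1},\ldots,a'_{i_n})$. Then there is an $(e-1)$-projection $\bar a'a'\to\bar aa$. If $a$ and the components of $\bar a'$ are normal, then $a'$ is normal.
\end{lemma}

\begin{proof}
(a) Let $\rho$ be the projection and let $a'=l\sigma$ with $l\in L$. Non-variable subterms of $l$ have depth less than $w$. By induction on the subterms of $l$, we get $a=l\tau$, where $\tau(z)=\rho(\sigma(z))$ has the same colour as $\sigma(z)$.

(b) We have $\Sub_{e-1}(\bar a'a')=\Sub_{e-1}(\bar a')\cup\{a'\}$. Restrict $\rho$ to $\Sub_{e-1}(\bar a')$. If $a'$ is in this set, then $\rho(a')=a$ already. Otherwise extend the restriction by $a'\mapsto a$. For the last claim, the children of $a'$ are normal, and by (a) the tree $a'$ is not an instance of a pattern. \qed
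\end{proof}

Two terms have the same \emph{$d$-shape} if they have the same positions of length at most $d$, with the same colour at each of them, and the same symbol unless that symbol is an atom. We will use the following consequence of Lemma~\ref{proj}(a).
\begin{quote}
$(\dagger)$ Let $t'$ and $t$ have the same $w$-shape, and suppose that $t'|_p\approx t'|_q$ implies $t|_p\approx t|_q$ for $|p|,|q|\le w$. If $t$ is normal, then $[t']$ is not an instance of a pattern.
\end{quote}
Indeed, $[t'|_p]\mapsto[t|_p]$ is then a $w$-projection.

The next lemma is a pumping argument in the tradition of ground reducibility \cite{plaisted,comon-jacquemard}. We pump upwards, so that heights rule out new equalities far from the pumped position.

\begin{lemma}[Stretching]\label{stretch}
For each $e\ge w$ one can compute $H(e)$ with the following property. Every normal term $s$ of height greater than $H(e)$ has a position $p$ of length $e+1$ such that $s[u]_p$ is normal for arbitrarily high terms $u$ with the colour of $s|_p$.
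\end{lemma}

\begin{proof}
Let $s$ have height $n$, and let $p_0<\cdots<p_n$ be a longest path. Then $s_i=s|_{p_i}$ has height $n-i$. Put $p=p_{e+1}$. It suffices to find one suitable $u$ that is higher than $s|_p$. For then $p$ lies on a longest path of $s[u]_p$, and the argument can be repeated.

By the pigeonhole principle and Ramsey's theorem, if $n$ exceeds a computable bound $H(e)$, there is a set $I\subseteq\{e+1,\ldots,n\}$ with $|I|>w\nu_w^2+w$ such that:
\begin{enumerate}
\item[(i)] the $s_i$ with $i\in I$ have the same $w$-shape, and the same equivalences between their subterms at positions of length at most $w$;
\item[(ii)] for each such position $o$, the terms $s_i|_o$ with $i\in I$ are either all equivalent or pairwise inequivalent.
\end{enumerate}
Let $j=\max I$ and $V=\bigcup_{j-w\le k<j}\Sub_w([s_k])$, so that $|V|\le w\nu_w$. For each $o$ of the second type in (ii), at most $|V|$ indices $i\in I$ have $[s_i|_o]\in V$. We can therefore choose $i\in I$ with $i\le j-w$ such that
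\begin{equation}\label{indep}
[s_i|_o]\in V\ \Longrightarrow\ s_i|_o\approx s_j|_o\qquad\text{for all } |o|\le w .
\end{equation}
Put $s'=s[s_i]_{p_j}$. This has the form $s[u]_p$, with $u$ higher than $s|_p$ and of the same colour. To prove that $s'$ is normal, we need only consider its subterms at $p_k$ for $k<j$. By (i), $s'|_{p_k}$ has the $w$-shape of $s_k$. Let $q\neq q'$ be positions at distance at most $w$ below $p_k$ such that $s'|_q\approx s'|_{q'}$. They are incomparable. By $(\dagger)$ it suffices to show that $s|_q\approx s|_{q'}$.

Suppose that $q=p_{k'}$ with $k'\le j$. Then $s'|_q$ has height at least $n-k'+j-i\ge n-k$. But $q'$ is incomparable with $p_j$, so $s'|_{q'}$ is a proper subterm of $s_k$ and has height less than $n-k$. This is impossible, and the same holds with $q$ and $q'$ exchanged.

So each of $q,q'$ is either below $p_j$ or incomparable with it. If both are incomparable with $p_j$, their subterms are unchanged. If both are below $p_j$, use (i). Finally, let $q=p_jo$ and let $q'$ be incomparable with $p_j$. Then $k\ge j-w$, so $[s_i|_o]=[s|_{q'}]\in V$. By (\ref{indep}), $s|_q=s_j|_o\approx s_i|_o\approx s|_{q'}$. \qed
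\end{proof}

The following notions are relative to a number $e>w$. A term or tree is \emph{small} if it contains no atom and has height at most $H(e)$, and \emph{large} otherwise. There are finitely many small terms. A term $t'$ \emph{covers} $t$ if they have the same $e$-shape, and $t'|_p\approx t|_p$ whenever $|p|\le e$ and $t'|_p$ is small. Covering is transitive. If each $t'_i$ covers $t_i$, then $f(\bar t')$ covers $f(\bar t)$.

An indexed family $(t'_i)$ of terms is \emph{fresh for} a set $Z$ of trees if the large trees $[t'_i|_p]$ with $|p|\le e$ lie outside $Z$ and are distinct for distinct pairs $(i,p)$. These definitions immediately give:
\begin{quote}
$(\ddagger)$ If $(t'_i)$ is fresh and each $t'_i$ covers $t_i$, then $[t'_i|_p]\mapsto[t_i|_p]$, for $|p|\le e$, is a well-defined $e$-projection that fixes small trees.
\end{quote}

\begin{lemma}[Fresh terms]\label{fresh}
Given $e>w$, a finite set $Z$ of trees and $m\ge1$, one can compute a finite family of normal terms, fresh for $Z$, such that every normal term is covered by at least $m$ members of the family.
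\end{lemma}

\begin{proof}
\emph{Step 1: every normal term $t$ has a normal cover that is fresh for $Z$.} Call a position $q$ with $|q|\le e$ \emph{bad} if $[t|_q]$ is large and either lies in $Z$ or occurs at another position of length at most $e$. Given a bad position $q$, we modify $t$ as follows.

If $t|_q$ contains an atom, replace one such occurrence by an atom of the same colour that occurs neither in $t$ nor in a tree of $Z$. Equivalent subterms at distinct positions of the new term cannot contain the new atom, so they are unchanged. By $(\dagger)$, the new term is normal.

Otherwise apply Lemma~\ref{stretch} to $t|_q$ and form $t[u]_{qp}$, with $u$ higher than $t$ and than every tree in $Z$. Normality needs checking only at proper prefixes $o$ of $q$, where the $w$-shape is unchanged. A position at distance at most $w$ below $o$ is a prefix of $qp$ or is incomparable with $qp$. The subterms at prefixes are pairwise inequivalent and higher than the others, and the others are unchanged. So $(\dagger)$ applies again.

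In both cases the $e$-shape is preserved. Among the positions of length at most $e$, only the prefixes of the replaced position have changed subterms. These positions include $q$, their subterms are large, and none of them is bad. No other position becomes bad. Thus the new term covers $t$ and has fewer bad positions, and iteration proves the claim.

Such a cover can be found by exhaustive search. By successively adding to $Z$ the subtrees of the covers already chosen, we can also compute a fresh family of normal covers for any finite list of normal terms.

\emph{Step 2: one can compute a finite set $S$ of normal terms containing a cover of every normal term.} Start with one atom of each atom colour. Process each pair of a symbol $f\in F$, of arity $n\ge0$, and a tuple $\bar s\in S^n$ once, as follows. Compute a fresh family $\bar s'$ of normal covers of $\bar s$. If $f(\bar s')$ is normal and no member of $S$ covers it, add it to $S$.

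Terms with the same $e$-shape, and the same small subterms at positions of length at most $e$, cover each other. Hence only finitely many terms are added, and the process stops. We show by induction that every normal $t$ is then covered by a member of $S$. This is clear for atoms. Let $t=f(\bar t)$, and choose $s_i\in S$ covering $t_i$. The family $\bar s'$ computed for $f$ and $\bar s$ covers $\bar t$ componentwise. By $(\ddagger)$ and Lemma~\ref{proj}(b), $f(\bar s')$ is normal. So a member of $S$ covers $f(\bar s')$, which in turn covers $t$.

To finish, apply Step 1 to a list containing $m$ copies of each member of $S$. \qed
\end{proof}

We can now prove an effective back-and-forth property.

\begin{lemma}[Extension]\label{extension}
From $d\ge1$ one can compute $D\ge d$, and from $d$, a tuple $\bar b$ of normal trees and a finite set $Y$ of atoms one can compute a finite set $W_d(\bar b,Y)$ of normal trees, such that the following holds.

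Let $\bar a$ and $a$ be normal, and let $h:\bar a\to\bar b$ be a $D$-isomorphism. Let $\eta$ be a colour-preserving injection from the atoms in $\Sub_d(a)\setminus\Sub_D(\bar a)$ to $Y\setminus\Sub_D(\bar b)$. Then there are $b\in W_d(\bar b,Y)$ and a $d$-isomorphism $g:\bar aa\to\bar bb$ that agrees with $h\cup\eta$ on atoms.
\end{lemma}

\begin{proof}
Put $K=\nu_d$, $e=w+K$ and $D=d+K+e+H(e)+1$. Let $G$ be the family given by Lemma~\ref{fresh} for $e$, $Z=\Sub_D(\bar b)\cup Y$ and $m=K$. Let $W_d(\bar b,Y)$ consist of the normal trees obtained from $Z$ and $G$ by at most $K$ rounds of applying symbols of $F$.

We define $g$ on $U=\Sub_d(\bar aa)$. Let $U_0\subseteq U$ be the least set that contains $\Sub_d(\bar a)$ and contains the children of every member of $U_0\cap\Sub_{d-1}(a)$. Since $|\Sub_d(a)|\le K$, we have $U_0\subseteq\Sub_{d+K}(\bar a)$. Split $U\setminus U_0\subseteq\Sub_d(a)$ into the set $U_1$ of atoms, the set $U_2$ of non-atoms outside $\Sub_{d-1}(a)$, and the set $U_3$ of non-atoms in $\Sub_{d-1}(a)$.

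On $U_0\cup U_1$ let $g$ be $h\cup\eta$. For each $c\in U_2$ choose a member of $G$ covering a term that represents $c$, and let $g(c)$ be its tree. As $|U_2|\le K$, we can use distinct indices of $G$ for distinct $c$. All values chosen so far are normal.

Let $\bar c$ list $U_0\cup U_1\cup U_2$. We claim that there is an $e$-projection $g(\bar c)\to\bar c$. On the set $\Sub_e(g(U_0))\cup g(U_1)\subseteq Z$ use $(h\cup\eta)^{-1}$. On $\Sub_e(g(U_2))$ use the projection $(\ddagger)$. By freshness, the two domains have only small trees in common, and $(\ddagger)$ fixes those. A small tree in the first domain lies in $\Sub_{d+K+e}(\bar b)$, so all its subtrees lie in $\Sub_{D-1}(\bar b)$. By induction on height, $h^{-1}$ fixes it too. So the two maps are compatible, which proves the claim.

Now process $U_3$ in order of increasing height. The children of $c=f(c_1,\ldots,c_n)\in U_3$ lie in $U$ and already have values. Put $g(c)=f(g(c_1),\ldots,g(c_n))$. There are at most $K$ such steps and $e=w+K$, so Lemma~\ref{proj}(b) applies at each of them. It shows that every $g(c)$ is normal, and that in the end a single projection sends $g(c)$ to $c$ for all $c\in U$. In particular, $g$ is injective and preserves colours.

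A non-atom in $\Sub_{d-1}(\bar aa)$ either lies in $U_3$, or lies in $U_0$ together with its children. In both cases $g$ commutes with its root symbol. Hence $g$ is a $d$-isomorphism $\bar aa\to\bar bb$ for $b=g(a)$, and $b\in W_d(\bar b,Y)$ by construction. \qed
\end{proof}

Let $\cM$ be a structure with finitely many relations, whose universe consists of $A$ and some constants of $F$. Formulas of $\cM$ may use those constants as names. Assume that the atoms of each colour are defined in $\cM$ by a given QF formula.

Let $\cN$ be the structure whose universe is the set of normal trees. Its relations are equality, the colours, the relations of $\cM$, and the relations $x=f(\bar y)$ for $f\in F$, read as equalities of trees. A formula of $\cN$ is \emph{local} if it is built from atomic formulas by Boolean connectives and guarded quantifiers $\exists\bar y\,(x=f(\bar y)\wedge\psi)$, where $x,\bar y$ are distinct variables.

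\begin{theorem}\label{tree-thm}
Every first-order sentence of $\cN$ can be translated into a sentence of $\cM$ with the same truth value, effectively in the sentence and the data above. An $\exists_n$ prefix followed by a local formula is translated into an $\exists_n$ sentence. If $\cM$ is empty, the translation computes the truth value.
\end{theorem}

\begin{proof}
For each formula $\varphi(\bar x)$ we compute a \emph{radius} $d\ge1$. For each tuple $\bar a$ of normal trees we compute an $\cM$-formula $\varphi^{\bar a}$, with free variables $v_\alpha$ indexed by the atoms $\alpha\in\Sub_d(\bar a)$. We ensure that, for every normal $\bar b$ and every $d$-isomorphism $h:\bar a\to\bar b$,
\begin{equation}\label{inv}
\cN\models\varphi(\bar b)\quad\Longleftrightarrow\quad\cM\models\varphi^{\bar a}[v_\alpha\mapsto h(\alpha)].
\end{equation}
This property persists if $d$ is increased. For a sentence, the empty tuple gives the required translation.

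\emph{Atomic formulas} have radius $1$. Equalities, colours and the relations $x=f(\bar y)$ are preserved and reflected by $1$-isomorphisms, so we evaluate them at $\bar a$. A relation of $\cM$ is translated into itself, with each atom $\alpha$ replaced by $v_\alpha$ and each constant by its name. It is translated into false if an argument lies outside $\cM$.

\emph{Boolean connectives} commute with the translation, taking the maximum of the radii.

\emph{Guarded quantifiers.} Let $\varphi=\exists\bar y\,(x_i=f(\bar y)\wedge\psi)$, where $\psi$ has radius $d$. Take radius $d+1$, and let $\varphi^{\bar a}$ be the disjunction of the formulas $\psi^{\bar a\bar c}$ over the at most two tuples $\bar c$ with $a_i=f(\bar c)$. A $(d+1)$-isomorphism $h$ maps these tuples onto the corresponding ones for $b_i$, and restricts to $d$-isomorphisms $\bar a\bar c\to\bar b\,h(\bar c)$. So (\ref{inv}) holds. In particular, local formulas have QF translations.

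\emph{Quantifiers.} Let $\varphi=\exists x\,\psi(\bar x,x)$, where $\psi$ has radius $d$. Take the radius $D$ of Lemma~\ref{extension}. Let $Y$ contain $\nu_d$ atoms of each atom colour, all outside $\Sub_D(\bar a)$. For a tree $a$, call the atoms in $\Sub_d(a)\setminus\Sub_D(\bar a)$ \emph{new}, and let $\bar v_a$ list their variables. Let $\delta_a$ be a QF formula saying that these variables have the colours of their indices, are pairwise distinct, and differ from $v_\beta$ for every atom $\beta\in\Sub_D(\bar a)$. Put
\[
\varphi^{\bar a}=\bigvee_{a\in W_d(\bar a,Y)}\exists\bar v_a\,(\delta_a\wedge\psi^{\bar aa}).
\]
Let $h:\bar a\to\bar b$ be a $D$-isomorphism. If the disjunct for $a$ holds under $h$, the values of $\bar v_a$ define an injection $\eta$ as in Lemma~\ref{extension}, with its range as the finite set of atoms. We obtain a $d$-isomorphism $\bar aa\to\bar bb$ agreeing with $h\cup\eta$ on atoms. By induction, $\psi(\bar b,b)$ holds.

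Conversely, suppose that $\psi(\bar b,b)$ holds. Apply Lemma~\ref{extension} to $h^{-1}$, to $b$, and to any colour-preserving injection of the atoms in $\Sub_d(b)\setminus\Sub_D(\bar b)$ into $Y$. We obtain $a\in W_d(\bar a,Y)$ and a $d$-isomorphism $g:\bar bb\to\bar aa$. Its inverse agrees with $h$ on those atoms of its domain that lie in $\Sub_D(\bar a)$, and sends the new atoms outside $\Sub_D(\bar b)$. Assigning $g^{-1}(\alpha)$ to $v_\alpha$ for each new $\alpha$ therefore satisfies $\delta_a$. By induction it also satisfies $\psi^{\bar aa}$.

This last step introduces only existential quantifiers, and negation is translated into negation. This gives the claim on alternation. If $\cM$ is empty, no variables or relations are ever introduced. \qed
\end{proof}

\section{First-Order Satisfiability in Initial Algebras with Predicates}\label{procedure}

Let $\cR$ be an FVP decomposition with constructor decomposition $\cR_\Omega$. Divide its kinds into \emph{base} kinds and \emph{upper} kinds. There may be no base kinds at all. We call a term, constructor, axiom or rule base or upper according to its (result) kind.

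Draw an edge $k\to k'$ between upper kinds if a constructor with result kind $k$ has an argument of kind $k'$. An upper kind is \emph{deep} if it lies on a cycle or is reachable from one. Thus the deep kinds are those of recursive data and their upper components. A rule is \emph{separated} if any two maximal base subterms of its left-hand side are identical or have no variable in common. We call $\cR$ \emph{layered} if:
\begin{enumerate}
\item[(L1)] Base constructors have only base arguments.
\item[(L2)] Each upper axiom in $B_\Omega$ is a commutativity axiom, or an identity axiom $f(x,\iota)=x$ or $f(\iota,x)=x$ with $\iota$ an upper constant. We make the usual assumptions on such axioms: they apply to all arguments of $f$, each $f$ has at most one identity element, commutativity preserves sorts, and deleting an identity element is sort-decreasing.
\item[(L3)] Each rule of deep kind in $R_\Omega$ is separated.
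\end{enumerate}
These conditions do not restrict base axioms, base rules or defined functions. Nor do they restrict the rules for predicates, as long as no constructor has an argument of kind $\Pred$.

For a tuple $\bar b$ of base terms, let $\Inst_{\bar b}$ be the set of tuples of elements of $\CR$ that are instances of $\bar b$ modulo $B$. The \emph{base structure} $\cM$ consists of the elements of $\CR$ of base kinds. Its relations are the base sorts, the graphs in $\CR$ of the base constructors, and the following relations for each upper rule in $R_\Omega$. If $b_1,\ldots,b_m$ are the maximal base subterms of the left-hand side, we include the unary relations $\Inst_{b_i}$ when the rule is of deep kind, and the relation $\Inst_{b_1,\ldots,b_m}$ otherwise.

Two base elements are \emph{similar} if they have the same sorts and satisfy the same relations $\Inst_{b_i}$ coming from rules of deep kind. There are finitely many similarity classes. The \emph{size data} of $\cR$ specify which classes are infinite, and list the elements of each finite class as ground terms. This is a finite amount of information.

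\begin{example}
The theory of Example~\ref{ex-msg} is layered, with $\Nat$ as its only base kind. The kind $\Msg$ is deep, and its only rule has no base subterms. The rules for $>$ and $\mathit{newer}$ are not separated, which is allowed because $\Pred$ is not deep. All numbers are similar, and $\cM$ is definable in Presburger arithmetic.
\end{example}

\noindent{\bf The Reduction Procedure}.
We first deal with identity axioms, as in \cite{dlm}. Base axioms act only inside maximal base subterms, and upper axioms only outside them. Deleting upper identity elements is terminating and confluent modulo commutativity. So a $B$-class of ground $\Omega$-terms is represented by a unique \emph{identity-free} tree over the upper constructors, whose base leaves are $B$-classes. By (L2), the sorts of the class can be computed from this tree, using the declarations and the sorts of the leaves.

For a tuple $\bar u$ of $\Omega$-terms, let $\red(\bar u)$ be the finite set of tuples obtained by replacing some variables by upper identity constants of the right sort, and then deleting upper identity elements as long as possible. This leaves the maximal base subterms unchanged. Moreover:
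\begin{quote}
$(*)$ A tuple of identity-free trees is an instance of $\bar u$ modulo $B$ iff it is an instance of a member of $\red(\bar u)$ modulo upper commutativity and the base axioms.
\end{quote}
The ``if'' part is clear. For the converse, given an instance $\bar u\sigma$, first delete upper identity elements inside $\sigma$. Form $\bar v\in\red(\bar u)$ by instantiating exactly the variables that $\sigma$ now maps to upper identity constants. Then $\bar v\sigma$ is identity-free and $B$-equal to $\bar u\sigma$, so uniqueness applies.

Satisfiability and validity of a formula are the truth of its existential and universal closure. So let $\varphi$ be a prenex $\Sigma$-sentence. The procedure has three steps.

\begin{enumerate}
\item {\bf Construction of the Normal Trees}. The atoms are the base elements in infinite similarity classes, coloured by their class. The alphabet $F$ consists of the upper constructors and the finitely many remaining base elements, each of the latter with a colour of its own. Any other term is coloured by its set of sorts, which is empty if the term is ill-formed. The set $L$ contains:
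\begin{itemize}
\item a variable ranging over the ill-formed terms;
\item the left-hand sides of the upper identity axioms;
\item for each rule $l\to r$ of deep kind in $R_\Omega$, the members of $\red(l)$, with each maximal base subterm $b$ replaced by a variable $z_b$ ranging over $\Inst_b$. Upper variables range over their sorts.
\end{itemize}
These data and $\cM$ define a structure $\cN$ as in Section~\ref{trees}.

\item {\bf Elimination of Operations and Predicates}. Let $\Can(x)$ say that no subtree of $x$ at depth less than the number of kinds is an instance modulo $B$ of the left-hand side of a non-deep upper rule in $R_\Omega$. By $(*)$, this is a local formula. It uses guarded quantifiers to reach the subtrees and match upper symbols, colours and equalities for upper variables, and the relations $\Inst_{\bar b}$ for the base subterms.

For each declaration of an operator $f$, let
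\[
G_f(x_1,\ldots,x_n,x_0)=\bigvee_{\bar u\in\Var(f)}\ \bigvee_{\bar v\in\red(\bar u)}\exists\bar z\,\bigwedge_{0\le i\le n}x_i=v_i ,
\]
where the variables $\bar z$ of $\bar v$ are restricted to their sorts. Each equation $x_i=v_i$ is written with an existential variable for every subterm. Upper symbols are expressed by the relations $x=g(\bar y)$ of $\cN$, and base symbols by their graphs in $\cM$.

Restrict each quantifier of $\varphi$ to its sort and to $\Can$. Name each non-variable subterm of the matrix by a new variable, constrained by $\Can$ and by $G_f$ for a declaration that types that subterm. If the last block of $\varphi$ is existential, or there is none, quantify these variables existentially and conjoin the constraints. Otherwise quantify them universally and make the constraints a premise. Call the result $\varphi'$.

\item {\bf Elimination of Tree Quantifiers}. Translate $\varphi'$ by Theorem~\ref{tree-thm}. Replace the names of base elements by leading existential variables, defined from their ground terms by the graphs in $\cM$. The result is $\varphi^*$.
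\end{enumerate}

\begin{example}
In Example~\ref{ex-msg}, $G_{\dec}(x,y,z)$ is equivalent to $z=\dec(x,y)\vee x=\enc(z,y)$. The first disjunct needs no negative side condition. If $x$ is an encryption with key $y$, then the tree $\dec(x,y)$ is simply not an element of $\cN$. A typical input is the true sentence
\[
\forall x,x'\,\bigl(\mathit{newer}(x,x')=\true\Rightarrow\exists x''\,\mathit{newer}(x'',x)=\true\bigr),
\]
which the procedure turns into a sentence about natural numbers.
\end{example}

\begin{theorem}\label{main}
Let $\cR$ be a layered FVP decomposition with base structure $\cM$. The above procedure computes, for each first-order $\Sigma$-sentence $\varphi$, a sentence $\varphi^*$ such that
\[
\CR\models\varphi\quad\Longleftrightarrow\quad\cM\models\varphi^* .
\]
If $\varphi$ is $\exists_n$, with $n\ge1$, then so is $\varphi^*$. The procedure itself can be constructed effectively from $\cR$, $\cR_\Omega$, the base kinds and the size data.
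\end{theorem}

\begin{proof}
We first identify the universe. The first two groups of patterns in $L$ ensure that normal trees are well-formed and identity-free. Their base leaves are irreducible by construction. If $b_1,\ldots,b_m$ are the maximal base subterms of the left-hand side of a separated rule, then $\bar a\in\Inst_{\bar b}$ iff $a_i\in\Inst_{b_i}$ for all $i$ and $a_i=a_j$ whenever $b_i=b_j$. By (L3) and $(*)$, the third group of patterns therefore excludes exactly the redexes of deep kind.

Consider a subterm of non-deep upper kind. Its ancestors have upper kinds by (L1), and none of these kinds lies on a cycle. So they are pairwise distinct, and the depth of the subterm is less than the number of kinds. Hence $\Can$ excludes exactly the remaining redexes. Since reducibility is invariant under $B$, the elements of $\cN$ satisfying $\Can$ represent precisely the elements of $\CR$, each once and with the correct sorts.

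Next, let $a_0,\ldots,a_n\in\CR$, where $a_1,\ldots,a_n$ have the argument sorts of a declaration of $f$. We claim that $G_f(a_1,\ldots,a_n,a_0)$ holds iff $f(a_1,\ldots,a_n)=a_0$ in $\CR$.

If $G_f$ holds, choose well-sorted representatives $\sigma$ of the values of $\bar z$. Then $a_i=_E v_i\sigma$ for all $i$. As $\bar v$ is $B$-equal to an instance of a member of $\Var(f)$, we get $f(a_1,\ldots,a_n)=_E a_0$. Conversely, suppose this equality holds. By Lemma~\ref{variants} and $(*)$, the tuple $(a_1,\ldots,a_n,a_0)$ equals some $\bar v\sigma$ modulo upper commutativity and the base axioms. The upper subterms of $\bar v\sigma$ give subtrees of the $a_i$, so they lie in $\cN$. The base subterms are irreducible, so their $B$-classes are their values in $\CR$. These trees and classes witness $G_f$. The claim follows.

The constraints in Step 2 thus force each new variable to take the value in $\CR$ of the subterm it names. Both ways of quantifying these variables are therefore correct, and $\CR\models\varphi$ iff $\cN\models\varphi'$. The formulas $G_f$ are existential and $\Can$ is local. So if $\varphi$ is $\exists_n$, then $\varphi'$ can be written as an $\exists_n$ prefix followed by a local formula. Theorem~\ref{tree-thm} now gives the result. All constructions are effective once the size data are given, and for a fixed $\cR$ these data can be built into the algorithm. \qed
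\end{proof}

\begin{corollary}\label{cor-free}
There is an algorithm that, given an FVP decomposition $\cR$ whose constructor axioms are commutativity and identity axioms as in (L2), and a first-order $\Sigma$-formula, decides whether the formula is satisfiable in $\CR$.
\end{corollary}

\begin{proof}
Take no base kinds. Then (L1) and (L3) hold trivially, there are no size data, and $\cM$ is empty. \qed
\end{proof}

Call a kind \emph{arithmetic} if its constructors are constants and at most one binary operator $+$ on that kind, and its axioms in $B_\Omega$ are the AC axioms for $+$, possibly with an identity constant. Its sorts and rules are unrestricted.

\begin{corollary}\label{cor-arith}
First-order satisfiability in $\CR$ is decidable, uniformly in $\cR$, for layered FVP decompositions whose base kinds are arithmetic.
\end{corollary}

\begin{proof}
Within a base kind, the $B$-class of a ground $\Omega$-term is determined by its vector of multiplicities of non-identity constants. Read the declarations and subsort inclusions as a context-free grammar. By Parikh's theorem \cite{parikh}, the vectors of the terms of each sort $s$ form an effectively Presburger-definable set. So do the vectors of the well-formed contexts with one hole of sort $s$.

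The vector of an instance $b\sigma$ is an affine function of the vectors of the values of $\sigma$. So being an instance of a given tuple is definable. A vector is reducible iff, for some $s$, it is the sum of the vector of a context with a hole of sort $s$ and a vector of sort $s$ that is an instance of a left-hand side. Hence the universe of $\cM$, its sorts and its relations $\Inst_{\bar b}$ are definable. By Lemma~\ref{variants}, so are the graphs of the constructors. Thus $\cM$ has a decidable theory. Finiteness of a Presburger-definable set is decidable, and a finite one can be listed, so the size data are computable. Now apply Theorem~\ref{main}. \qed
\end{proof}

\begin{corollary}\label{cor-qf}
Let $\cR$ be a layered FVP decomposition in which all base subterms of left-hand sides of upper rules in $R_\Omega$ are variables. Suppose that $\cR$ protects a decomposition $\cR_0$ on the base kinds that contains the base constructors. If membership in each sort is QF-expressible in $C_{\cR_0}$, and QF satisfiability in $C_{\cR_0}$ is decidable, then QF satisfiability in $\CR$ is decidable.
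\end{corollary}

\begin{proof}
By Theorem~\ref{main} with $n=1$, it suffices to decide existential sentences of $\cM$. Assign sorts to their variables by case distinction. The relations $\Inst_{\bar b}$ are conjunctions of sort tests and equalities. The graph of a constructor $f$ holds of $\bar x,y$ iff some declaration applies to $\bar x$ and $f(\bar x)=y$. It fails iff no declaration applies, or one applies and $f(\bar x)\neq y$. Using fresh variables of the declared sorts, every literal is therefore existentially expressible in $C_{\cR_0}$. \qed
\end{proof}

In particular, $\cR_0$ may be any theory covered by \cite[Theorem 3]{gm} that can express its sorts, such as the running example $\mathit{NatSetPreds}$ of that paper. New predicates are placed in a second, upper copy of $\Pred$. They need no negative patterns, and the new data constructors need not be compact.

\medskip

\noindent{\bf Predicates on Finite Sets}.
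Negative patterns can also be removed from $\mathit{NatSetPreds}$ itself. Call an FVP decomposition $\cR$ a \emph{set extension} of an algebra $\cE$ if the following hold.
\begin{itemize}
\item Its sorts are those of $\cE$, a sort $\Set$, and $\Pred$. The reduct of $\CR$ to the signature of $\cE$ is $\cE$.
\item In $\CR$, the sort $\Set$ consists of the finite sets of elements of some sort $s$ of $\cE$. Its constructors are $\emptyset$, union and singleton, with their usual meaning. The singleton may be given by a subsort inclusion $s<\Set$.
\item $\Pred$ is a kind by itself and is not an argument of any operator. The constant $\true$ is irreducible and is $B$-equal only to itself.
\item The constructors with result sort other than $\Set$ and $\Pred$ are operators of $\cE$.
\end{itemize}
Defined functions and predicates are otherwise arbitrary. The theory $\mathit{NatSetPreds}$ is a set extension of $(\mathbb{N},0,1,+)$, and Corollaries~\ref{cor-free} and~\ref{cor-arith} provide many other algebras $\cE$ for the next theorem.

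\begin{theorem}\label{sets}
Let $\cR$ be a set extension of an algebra $\cE$ with a decidable first-order theory. Then satisfiability in $\CR$ is decidable for QF formulas in which terms of sort $\Pred$ occur only in atomic formulas $p(\bar t)=\true$.
\end{theorem}

\begin{proof}
By Lemma~\ref{variants}, the graph of each operator with result sort other than $\Pred$ is defined by a finite disjunction of formulas $\exists\bar z\;\bar x=\bar u$, where the $\bar u$ are constructor terms without predicates. The same holds for the set on which a predicate is true, by keeping the tuples with $u_0=\true$. After naming subterms by variables, the input is therefore equisatisfiable with a Boolean combination of $m$ formulas of the form
\[
\pi(\bar x,\bar X)=\exists\bar y\,\exists\bar Z\,\bigl(\chi(\bar x,\bar y)\wedge\Gamma\bigr).
\]
Here $\chi$ is a formula of $\cE$, and $\Gamma$ is a conjunction of equations between possibly empty unions of set variables from $\bar X,\bar Z$ and singletons $\{y_j\}$. Let $n$ be the length of $\bar X$, and let $k$ bound the lengths of the tuples $\bar y$.

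Take a solution, and fix witnesses for each $\pi$ that it satisfies. Two elements of $\bigcup_iX_i$ are in the same \emph{region} if they belong to the same sets $X_i$. Let $P$ contain the witness values of the variables $y_j$, together with $k+1$ elements from each region, or the whole region if it is smaller. Then $|P|\le km+2^n(k+1)$. Put $X'_i=X_i\cap P$. We claim that each $\pi$ has the same truth value at $\bar x,\bar X'$ as at $\bar x,\bar X$.

If $\pi$ holds at $\bar X$, intersect its fixed witnesses $\bar Z$ with $P$ to see that it holds at $\bar X'$. Conversely, let $\bar y,\bar Z$ witness $\pi$ at $\bar X'$. For each removed element $c\in\bigcup_iX_i\setminus P$, choose $c^*\in P$ in the same region and different from all $y_j$. The map
\[
\Phi(T)=T\cup\{c\mid c\text{ is removed and }c^*\in T\}
\]
preserves $\emptyset$ and unions, fixes each $\{y_j\}$, and sends $X'_i$ to $X_i$. So $\bar y,\Phi(\bar Z)$ witness $\pi$ at $\bar X$. This proves the claim.

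It thus suffices to try the finitely many ways of writing the $X_i$ as unions of singletons of at most $km+2^n(k+1)$ element variables. In each case, solvability of $\Gamma$ for $\bar Z$ depends only on the equalities between the element variables in $\Gamma$, since $\bar Z$ can be intersected with the set of their values. It can be decided by finite search for each pattern of equalities. Eliminating $\exists\bar Z$ in this way leaves a first-order formula of $\cE$. \qed
\end{proof}

\noindent{\bf Limits of Decidability}.
The next proposition adapts classical encodings; for part (b) compare the undecidability of ground reducibility modulo AC \cite{knrz}. It shows that Theorem~\ref{sets} does not extend to quantified formulas, and that (L3) cannot be dropped from Corollary~\ref{cor-arith}.

\begin{proposition}\label{limits}
(a) Every set extension of $(\mathbb{N},0,1,+)$ has an undecidable first-order theory.

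(b) Some FVP decomposition with one arithmetic base kind satisfies (L1) and (L2) and has an undecidable QF satisfiability problem.
\end{proposition}

\begin{proof}
(a) Membership $x\in X$ is expressed by $\{x\}\cup X=X$. A number $x$ divides $y$ iff
\[
\forall X\,\bigl(y\in X\wedge\forall z\,(z+x\in X\Rightarrow z\in X)\ \Rightarrow\ 0\in X\bigr).
\]
The theory of $\mathbb{N}$ with successor and divisibility is undecidable \cite{robinson}.

(b) Fix a deterministic two-counter machine for which halting from the configuration $(q_0,k,0)$, given $k$, is undecidable \cite{minsky}. Take $\Nat$ as in Example~\ref{ex-msg}. Add a sort $\mathit{Run}$ with constants $\mathit{nil}$ and $\bot$, and a constructor $c_q:\Nat\;\Nat\;\mathit{Run}\to\mathit{Run}$ for each state $q$. For every $q$ add the rule $c_q(m,n,\bot)\to\bot$. For every non-halting $q$ and every $q'$ add
\[
c_q(m,n,\mathit{nil})\to\bot,\qquad c_q(u,v,c_{q'}(u',v',r))\to\bot .
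\]
Here $(u,v,u',v')$ ranges over a finite set of tuples of terms whose instances are exactly the counter values for which $(q',u',v')$ is not the successor of $(q,u,v)$. Such a set exists because Presburger-definable sets are finite unions of linear sets \cite{ginsburg-spanier}, and each linear set is the set of instances of one tuple.

Each rewrite step removes some $c_q$, and every reducible term has $\bot$ as its only normal form. The axioms act only inside arguments of sort $\Nat$. So this is a decomposition. To check the FVP, let $\gamma$ be irreducible. If $t\gamma$ is irreducible, the corresponding variant is an instance of $(t,\mathit{id})$. Otherwise $t\gamma$ has a redex at a non-variable position of $t$. Its variant is then an instance of $(\bot,\theta)$, where $\theta$ comes from a finite complete set of $B$-unifiers of that subterm of $t$ with a left-hand side. This $\theta$ is irreducible because its instance $\gamma$ is.

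Finally, $c_{q_0}(k,0,r)\neq\bot$ is satisfiable iff some ground instance of $c_{q_0}(k,0,r)$ is irreducible. Such an instance must list successive configurations until it reaches a halting state, and every halting run gives such an instance. \qed
\end{proof}

\section{Related Work and Conclusions}\label{related}

Variants and the FVP are due to Comon-Lundh and Delaune \cite{comon-delaune}, and we rely on their computation by folding variant narrowing \cite{folding}. Variant satisfiability is due to Meseguer \cite{var-sat}. The closest work to ours is its extension to predicates by Guti\'errez and Meseguer \cite{gm}. Later work treats associative constructors under a weakened form of compactness \cite{wonderland} and integrates the method into an inductive prover \cite{nuitp}. These satisfiability procedures concern QF formulas. The idea of solving existential problems by combining narrowing with ground reducibility goes back to Fern\'andez \cite{fernandez}; see also \cite{comon-delaune}.

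Full first-order decidability is known for free term algebras, also with commutative symbols \cite{malcev}, for term algebras with regular membership constraints \cite{comon-delor}, and for shallow theories, whose equations have variables only at depth at most one \cite{shallow}. Recent work revisits quantifier elimination for free term algebras \cite{revisited} and for their quotients by ground equations \cite{almost-free}. For left-linear rules without axioms, Corollary~\ref{cor-free} can be derived from Lemma~\ref{variants} and \cite{comon-delor}. Its main new content is the case of non-left-linear rules of arbitrary depth. The decidable theory of encompassment \cite{encompassment} allows non-linear patterns, but has only unary predicates, without equality or constructors. Treinen \cite{treinen} reduces a theory of feature trees to the theory of their labels, much as Theorem~\ref{tree-thm} reduces $\cN$ to $\cM$.

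Several of our techniques have precedents. Pumping that preserves disequalities was developed for ground reducibility \cite{plaisted,comon-jacquemard}, and the choice of independent replacements in Lemma~\ref{stretch} resembles arguments in \cite{comon-jacquemard,hom}. Restricting quantifiers to finite sets by a back-and-forth argument is the method of Ferrante and Rackoff \cite{ferrante-rackoff}. The regions in the proof of Theorem~\ref{sets} are the Venn regions familiar from decision procedures for sets, e.g., \cite{zarba}.

To summarize, when constructors obey only commutativity and identity axioms, the FVP with finitary unification suffices to decide the whole first-order theory of the initial algebra. The same holds for layered theories over arithmetic sorts. For general AC constructors, such as nested multisets, we use the theorem of \cite{gm} as a base and do not weaken its hypotheses. The procedure has not been implemented. Its worst-case cost is necessarily non-elementary, as this is already so for free binary trees \cite{vorobyov}. A practical version would have to compute the witness sets $W_d$ on demand, and determining the exact complexity for a fixed number of quantifier alternations is left open.

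\end{document}
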